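# Minimax Limits of Noise Robustness for Multi-View Diffusion Operators in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Shen and Wu showed that the transition matrix of their multiview diffusion algorithm, GRAB-MDM, is close in operator norm to its noise-free counterpart when the signal-to-noise ratio (SNR) of every view diverges fast enough. We determine how far any method can improve this guarantee. Under the common manifold model with Gaussian noise, we prove a minimax lower bound for arbitrary view dimensions and noise levels, and give a polynomial-time algorithm that attains it up to logarithmic factors. One view must locate the samples to within the width of the kernel. Any other view, of dimension $p$, needs only $\mathsf{SNR}\gg 1/(n\sqrt p)$, whatever the bandwidth. Neither condition can be weakened, even for manifolds spanning a bounded number of dimensions. We also give an example with three views in which the GRAB-MDM matrix itself does need a diverging SNR.

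## 1. Introduction

Sensors that observe the same system usually differ in dimension and quality. Multiview diffusion maps [17], which extend diffusion maps [4], fuse such data through a random walk that moves between views. The transition probabilities depend on the geometry of every view, so noise in one sensor can corrupt the whole operator. It is then natural to ask how good each sensor must be for the noise-free operator to remain recoverable.

Existing results are mostly guarantees for particular estimators. Kernel matrices of one noisy point cloud are analyzed in [5, 8, 11, 12], and two-view fusion in [9]. Doubly stochastic scaling and distance correction [15, 16] remove the bias that noise adds to squared distances. At a fixed bandwidth, the theory in [15] allows a noise variance up to about $p^{-1/2}$ in dimension $p$. For any number of views, Ding, Shen and Wu [6] consider

$$
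\mathbf y_i^\ell=\iota_\ell(x_i)+\boldsymbol\xi_i^\ell\in\mathbb R^{p_\ell},\qquad 1\le i\le n,\quad 1\le \ell\le \mathsf K. \tag{1.1}
$$

Here the $x_i$ lie on a $d$-dimensional manifold, the $\iota_\ell$ are unknown embeddings, and $\operatorname{Cov}(\boldsymbol\xi_i^\ell)=\sigma_\ell^2\mathbf I$. Their Theorem 5.2 compares the GRAB-MDM transition matrix $\mathcal A$ with its clean version $\check{\mathcal A}$. For bandwidths of order $h^2$, it bounds $\|\mathcal A-\check{\mathcal A}\|$ by $h^{-2}\max_\ell(p_\ell\sigma_\ell^2+\sigma_\ell)$, times a factor that grows as $h$ decreases. Their sequel [7] bounds the analogous error for unpaired batches. We know of no lower bound for this problem.

In this paper we find the minimax rate for estimating $\check{\mathcal A}$ when the embeddings have smoothness $s>1$. Put

$$
\tau_\ell=\sigma_\ell+\sigma_\ell^2\sqrt{p_\ell/n},\qquad \varsigma_\ell=\sigma_\ell\,p_\ell^{1/4},
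$$

$$
b(t)=\Big(\frac{t^2}{n}\Big)^{\frac1{2s+d}},\qquad \omega(t)=\min\Big\{\frac th,\ \frac{b(t)^s}{h},\ b(t)^{s-1}\Big\}.
$$

Up to logarithmic factors, the rate is

$$
\mathcal R=1\wedge\Big\{\min_\ell\frac{\tau_\ell}{h}+\max_\ell\omega(\sigma_\ell)+\max_\ell\omega(\varsigma_\ell)^2\Big\}. \tag{1.2}
$$

The first term is the cost of locating the samples, and only the best view enters it. The second is the cost of learning how each view stretches the manifold. The third is the cost of detecting that a view bends into unknown ambient directions. The last two terms vanish as soon as $\sigma_\ell^2\ll n/\sqrt{p_\ell}$, whereas [6] needs at least $\sigma_\ell^2\ll h^2/p_\ell$.

The closest minimax results concern linear models. The quantity $\tau_\ell$ is the rate of Cai and Zhang [3] for a singular subspace. Song, Yang and Ma [20] obtain a three-term rate for a subspace shared by two views, with one term governed by the stronger view and two by the weaker. They assume that every $\tau_\ell$ is small, while here $\tau_\ell$ may be almost $\sqrt n$ in all views but one. The idea of using one view to denoise another appears in the two-manifold method of Boots and Gordon [1] and, with observed covariates, in projected PCA [13].

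Our proofs also use several classical ideas. The lower bound combines Assouad's method and bump constructions [21, 22] with mixtures over a random direction [3, 14]. The main additional step is to show that these perturbations survive the kernel products and the joint normalization in $\check{\mathcal A}$. The algorithm uses Gaussian sample cloning [18], weights obtained by optimal recovery [10], and a hyperbolic cross of resolutions. Related tensor-product savings occur in covariance function estimation [2] and higher-order influence functions [19].

Section 2 describes the target and the algorithm, and Section 3 the model. Section 4 states the lower bounds. Section 5 states the matching upper bound and the consistency threshold. The proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_i$ for coordinate vectors, and $\langle z\rangle=(1+|z|^2)^{1/2}$. Fix $D>0$. An event holds *with high probability* if its probability is at least $1-Cn^{-D}$. Constants $c,C>0$ may depend on $D$, the kernel, and the objects $\mathcal M,r,s,L,\mathsf K$ of Section 3. They never depend on $n,h,p_\ell$ or $\sigma_\ell$.

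## 2. The transition matrix and the proposed algorithm

### 2.1. The GRAB-MDM transition matrix

Let $\Delta=(\Delta^1,\dots,\Delta^{\mathsf K})$ be symmetric $n\times n$ arrays with nonnegative entries. Given a kernel $K$ and bandwidths $\epsilon_\ell$, set $\mathbf K^\ell(i,j)=K(\Delta^\ell_{ij}/\epsilon_\ell)$. Let $\mathcal K$ be the symmetric $n\mathsf K\times n\mathsf K$ matrix whose $(\ell,m)$ block is $\mathbf K^\ell\mathbf K^m$ for $\ell\ne m$ and zero for $\ell=m$. With $\mathcal D$ the diagonal matrix of its row sums, define

$$
\mathcal A[\Delta]=\mathcal D^{-1}\mathcal K .
$$

Rows and columns are indexed by pairs $(\ell,i)$. The matrix $\mathcal A$ of [6] corresponds to $\Delta_{ij}^\ell=|\mathbf y_i^\ell-\mathbf y_j^\ell|^2$. Our target is

$$
\check{\mathcal A}=\mathcal A[\check\Delta],\qquad \check\Delta^\ell_{ij}=|\iota_\ell(x_i)-\iota_\ell(x_j)|^2 .
$$

### 2.2. The proposed algorithm

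Let $\mathbf Y_\ell\in\mathbb R^{n\times p_\ell}$ have rows $\mathbf y_i^\ell$. Let $*$ be a view minimizing $\tau_\ell$, and put $\delta=\tau_*\sqrt{\log n}$ and $\bar s=\lceil s\rceil-1$. Let $J$ be the largest integer with $n2^{-Jd}\ge1$. For $0\le k\le J$, set

$$
t_k=2^{-k},\qquad \beta_k=\frac{t_k^s}{t_k+h},\qquad \nu_k=\frac{(nt_k^d)^{-1/2}}{t_k+h}.
$$

The numbers $\beta_k$ and $\nu_k$ measure the bias and the noise amplification of a difference quotient smoothed at resolution $t_k$.

**Algorithm 1.** The input consists of the data, the $\sigma_\ell$, the bandwidths, $h$, $s$, and a constant integer $q_0$. If $\mathcal R\log^5n\ge1$, return the zero matrix. Otherwise proceed as follows.

1. *Cloning.* With independent standard Gaussian matrices $\mathbf W_{\ell a}$, form
$$\mathbf Y_\ell^{(a)}=\mathbf Y_\ell+2\sigma_\ell\Big(\mathbf W_{\ell a}-\tfrac14\sum_{a'=1}^4\mathbf W_{\ell a'}\Big),\qquad 1\le a\le4 .$$
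Given the latent points, these are independent copies of view $\ell$ with noise level $2\sigma_\ell$.

2. *Coordinates from the best view.* Let $\mathbf V$ contain the top $q_0$ left singular vectors of $\mathbf Y_*^{(1)}$, and put $\mathbf S=n^{-1/2}\mathbf V^\top\mathbf Y_*^{(1)}$. Let $w_i\in\mathbb R^{q_0}$ be the image under $\mathbf S$ of row $i$ of $\mathbf Y_*^{(2)}$.

3. *Smoothing weights.* Let $\mathcal W$ be the set of $g\in\mathbb R^n$ such that, for each $i$, some polynomial $P_i$ of degree at most $\bar s$ with coefficients in $[-1,1]$ satisfies
$$|g_j-P_i(w_j-w_i)|\le|w_j-w_i|^s+\delta\quad\text{for all }j .$$
Put $\|\lambda\|_{\mathcal W}=\max_{g\in\mathcal W}\lambda^\top g$. For each pair $i<i'$, set $\lambda_{-1}=0$ and $\lambda_J=e_i-e_{i'}$. For $0\le k<J$, let $\lambda_k\in\mathbb R^n$ minimize
$$
\frac{\|\lambda-e_i+e_{i'}\|_{\mathcal W}}{\beta_k+\delta/h}+\frac{|\lambda|}{\nu_k\sqrt{\log n}} . \tag{2.1}
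$$
Write $\mu_k=\lambda_k-\lambda_{k-1}$.

4. *Squared distances.* With
$$\Lambda_\ell=\{(k,k'):\ t_k\wedge t_{k'}\ge b(\sigma_\ell),\ \ t_kt_{k'}\ge b(\varsigma_\ell)^2\},$$
set $\hat\Delta^\ell_{ii}=0$ and
$$
\hat\Delta^\ell_{ii'}=\hat\Delta^\ell_{i'i}=\Big(\sum_{(k,k')\in\Lambda_\ell}\mu_k^\top\mathbf Y_\ell^{(3)}\mathbf Y_\ell^{(4)\top}\mu_{k'}\Big)_+ .
$$
Return $\hat{\mathcal A}=\mathcal A[\hat\Delta]$.

By linear programming duality, (2.1) is a second-order cone program of polynomial size.

**Remark 2.1.** The algorithm does not estimate the clean points of a poor view. It estimates inner products between their components at pairs of resolutions. The set $\Lambda_\ell$ keeps the product of a fine and a coarse component even when the square of the fine one would be lost in noise.

## 3. The common manifold model and the parameter classes

Fix a smooth, closed, connected Riemannian manifold $\mathcal M$ of dimension $d$, with distance $\mathrm d$. Fix $\mathsf K\ge2$, $s>1$, $L\ge1$, and an integer $r$ such that $\mathcal M$ embeds smoothly in $\mathbb R^r$. The $C^s$ norm controls the derivatives of order at most $\bar s$, and the $(s-\bar s)$-Hölder constant of those of order $\bar s$. It is defined through a fixed finite atlas and the Euclidean norm of the target space.

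**Assumption 3.1.** In (1.1), $n\ge 2$ and the $x_i$ are i.i.d. with a density $\varrho$ satisfying $L^{-1}\le\varrho\le L$. For each $\ell$, we have $p_\ell\ge r+1$, $\|\iota_\ell\|_{C^s}\le L$, and

$$
|\iota_\ell(x)-\iota_\ell(x')|\ge L^{-1}\mathrm d(x,x')\qquad\text{for all }x,x'\in\mathcal M .
$$

The vectors $\boldsymbol\xi_i^\ell\sim N(0,\sigma_\ell^2\mathbf I)$, with $\sigma_\ell\ge0$, are independent of each other and of the latent points.

Let $\mathcal P$ be the class of all such $(\varrho,\iota_1,\dots,\iota_{\mathsf K})$. In [6] the embeddings are also centered and span a bounded number of dimensions. Accordingly, let $\mathcal P_0\subset\mathcal P$ consist of the models in which each $\iota_\ell$ is smooth, centered, and spans at most $r+1$ dimensions. In both classes the total signal variance is of order one, so the SNR of [6] satisfies $\mathsf{SNR}_\ell\asymp1/(p_\ell\sigma_\ell^2)$.

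**Assumption 3.2.** The kernel $K\in C^2[0,\infty)$ satisfies $K>0$, $K'<0$, and

$$
|K^{(j)}(t)|\le C(1+t)^{-j-(d+1)/2},\qquad j=0,1,2 .
$$

The bandwidths are deterministic. For a sufficiently large constant $C_0$,

$$
L^{-1}h^2\le\epsilon_\ell\le Lh^2,\qquad C_0(\log n/n)^{1/d}\le h\le 1/C_0 .
$$

This covers both kernels named in [6], namely $e^{-t}$ and $(1+t)^{-\beta}$ with $\beta$ large. The width $h$ may be as small as the connectivity scale.

## 4. Lower bound analysis

### 4.1. A lower bound for all estimators

Let $\mathcal R_0$ be defined as in (1.2), with $\omega(\varsigma_\ell)^2$ replaced by

$$
\omega(\varsigma_\ell)^2\wedge\frac{\varsigma_\ell^2}{h^2\sqrt{nh^d}} .
$$

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold with $L\ge L_0(\mathcal M,r,s)$. Then every estimator $\hat{\mathcal A}$, possibly randomized, satisfies*

$$
\sup_{\mathcal P}\mathbb P\big(\|\hat{\mathcal A}-\check{\mathcal A}\|\ge c\,\mathcal R\big)\ge\frac1{100},\qquad
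\sup_{\mathcal P_0}\mathbb P\big(\|\hat{\mathcal A}-\check{\mathcal A}\|\ge c\,\mathcal R_0\big)\ge\frac1{100}.
$$

Write $\varsigma=\max_\ell\varsigma_\ell$. Since $\varsigma^2=nb(\varsigma)^{2s+d}$, we have $\mathcal R_0=\mathcal R$ whenever

$$
n\,b(\varsigma)^{2d}\ge h^d . \tag{4.1}
$$

For example, (4.1) holds if $s\ge d/2$ and $\sigma_\ell^2\ge p_\ell^{-1/2}$ for some $\ell$. Thus, unless all views are quite clean, the bounded-span assumption does not make the problem easier. A single extra direction of small variance already produces the third term of (1.2).

**Remark 4.2.** It is suggested in [6] that sketching the data could relax the SNR requirement. A sketch followed by GRAB-MDM is an estimator, so Theorem 4.1 applies to it, even if the sketch depends on the data. Passing this limit requires further assumptions, such as sparsity in a known basis.

### 4.2. A lower bound for GRAB-MDM

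The term $p_\ell\sigma_\ell^2/h^2$ in the bound of [6] cannot be removed by a better analysis of the same matrix.

**Proposition 4.3.** *Under Assumptions 3.1 and 3.2, let $\mathsf K\ge3$, $K(t)=e^{-t}$ and $\epsilon_\ell=h^2$. Suppose all views have the same embedding into $\mathbb R^p$, where $p$ exceeds a sufficiently large constant. Let $\sigma_{\mathsf K}=\sigma$, and let the other views be noise-free. Then*

$$
\mathbb E\|\mathcal A-\check{\mathcal A}\|\ge c\min\{1,\ p\sigma^2/h^2\}.
$$

In this example the error of $\mathcal A$ reaches constant order at $\sigma^2\asymp h^2/p$, while $\mathcal R$ does so only at $\sigma^2\asymp n/\sqrt p$.

## 5. Optimal robustness to high-dimensional noise

### 5.1. Robustness of the proposed algorithm

**Theorem 5.1.** *Suppose Assumptions 3.1 and 3.2 hold, and let $q_0$ be a sufficiently large constant. Uniformly over $\mathcal P$, with high probability, the output of Algorithm 1 satisfies*

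$$
\|\hat{\mathcal A}-\check{\mathcal A}\|\le C\,\mathcal R\log^5n .
$$

Hence $\mathcal R$ is the minimax rate over $\mathcal P$, up to logarithmic factors, for all dimensions and noise levels. Under (4.1) it is also the rate over $\mathcal P_0$.

### 5.2. The threshold for consistency

**Corollary 5.2.** *Under the assumptions of Theorem 4.1, let $h\asymp n^{-a}$ with $0<a<1/d$, and let each $p_\ell$ and $\sigma_\ell$ be of the order of a power of $n$. Then $\check{\mathcal A}$ can be estimated consistently in operator norm, uniformly over $\mathcal P$, if and only if*

1. *some view satisfies $\mathsf{SNR}_\ell\gg\max\{1/(p_\ell h^2),\ 1/(h\sqrt{np_\ell})\}$, and*
2. *every view satisfies $\mathsf{SNR}_\ell\gg1/(n\sqrt{p_\ell})$.*

*The same equivalence holds over $\mathcal P_0$.*

Suppose for instance that $p_\ell\asymp n$. The guarantee of [6] needs at least $\mathsf{SNR}_\ell\gg h^{-2}$ in every view. The exact requirement is $\mathsf{SNR}_\ell\gg1/(nh^2)$ in one view and $\mathsf{SNR}_\ell\gg n^{-3/2}$ in the others. The latter is far below the level $1/n$ at which PCA of a single view breaks down.

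**Remark 5.3.** The lower bounds extend to any noise class containing the Gaussian. The upper bound assumes Gaussian noise of known variance, with $s$ and $L$ known, and we have not optimized the logarithms. When (4.1) fails, we only know that the rate over $\mathcal P_0$ lies between $\mathcal R_0$ and $\mathcal R\log^5 n$. Like Theorem 5.2 of [6], our results concern the whole matrix. A few leading eigenvectors may be estimable under weaker conditions.

## Appendix A. Technical preparation

**Lemma A.1.** *There is $t_\circ\asymp(\log n/n)^{1/d}$ such that, with high probability,*

$$
cnt^d\le\#\{j:\mathrm d(x_j,x)\le t\}\le Cnt^d\qquad\text{for all }x\in\mathcal M,\ t_\circ\le t\le1 .
$$

*On this event, $\sum_j(1+\mathrm d(x_j,x)/t)^{-d-1}\le Cnt^d$ for all $x$ and all $t\ge t_\circ$.*

*Proof.* A ball of radius $t\le1$ has probability of order $t^d$. Apply Chernoff's inequality and a union bound over dyadic radii and a $t_\circ/4$-net of centers. The upper bound on the counts is trivial for $t>1$. Summing over dyadic annuli gives the last claim. ∎

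The next lemma measures how much an unknown direction hides a change in the signal. The direction must have length exactly one, because $\check{\mathcal A}$ depends on that length.

**Lemma A.2.** *For $f\in\mathbb R^n$, let $\mathbb P_f$ be the law of $\mathbf Y=fu^\top+\sigma\mathbf Z\in\mathbb R^{n\times q}$. Here $u$ is uniform on the unit sphere of $\mathbb R^q$, and $\mathbf Z$ is an independent standard Gaussian matrix. Then*

$$
\mathrm{TV}(\mathbb P_f,\mathbb P_{f'})\le\frac{2|f-f'|}{\sigma}\min\Big\{1,\ \frac{|f|\vee|f'|}{\sigma\sqrt q}\Big\}.
$$

*The bound $2|f-f'|/\sigma$ also holds for a fixed unit vector $u$.*

*Proof.* By scaling, take $\sigma=1$. For fixed $u$, Pinsker's inequality gives $\mathrm{TV}\le|f-f'|/2$, and mixing over $u$ cannot increase this. So assume $|f|\vee|f'|\le\sqrt q$.

The density of $\mathbb P_f$ with respect to $\mathbb P_0$ is $\exp\{\Phi(\mathbf Y^\top f)-|f|^2/2\}$, where $e^{\Phi(w)}=\mathbb Ee^{w^\top u}$. This expectation is a normalized modified Bessel function. The product formula [24, §15.41] gives

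$$
e^{\Phi(w)}=\prod_{k\ge1}\big(1+|w|^2/j_k^2\big),
$$

where the $j_k$ are the positive zeros of the Bessel function of order $q/2-1$. Comparing quadratic terms yields $\sum_kj_k^{-2}=1/(2q)$. The Hessian of $\log(1+|w|^2/j^2)$ has norm at most $2/j^2$. Therefore $\|\nabla^2\Phi\|\le1/q$ and $|\nabla\Phi(w)|\le|w|/q$.

Put $v=f'-f$ and $f_t=f+tv$. The score of the family $\mathbb P_{f_t}$ is

$$
S_t(\mathbf Y)=v^\top\mathbf Y\,\nabla\Phi(\mathbf Y^\top f_t)-v^\top f_t .
$$

It has mean zero. It is invariant under right multiplication of $\mathbf Y$ by an orthogonal matrix, so its law is unchanged if $u$ is held fixed. We may therefore apply the Gaussian Poincaré inequality $\operatorname{Var}S_t\le\mathbb E\|\nabla S_t\|_F^2$. Now

$$
\|\nabla S_t\|_F\le q^{-1}\big(|v|\,|\mathbf Y^\top f_t|+|f_t|\,|\mathbf Y^\top v|\big),
$$

and $\mathbb E|\mathbf Y^\top a|^2=(a^\top f_t)^2+q|a|^2\le2q|a|^2$ for every $a$. Hence $(\mathbb ES_t^2)^{1/2}\le2\sqrt2\,|v||f_t|/\sqrt q$. The claim follows from $\mathrm{TV}\le\frac12\int_0^1\mathbb E|S_t|\,dt$. ∎

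## Appendix B. Proofs of the results in Section 4

In B.1–B.3 we use a small parameter $\eta$ with $1/\eta\in\mathbb N$. We first choose $\eta$, and then choose a small $c_1$ and a large $C_0$ depending on it. The constants in $c$, $C$ and $O(\cdot)$ do not depend on $\eta$ or $c_1$. Those in $\gtrsim$ may.

### B.1. A reference model

Take a smooth embedding of $\mathcal M$ in $\mathbb R^r$. Near one point its image is a graph over the tangent plane. Multiply the graphing function by a cutoff vanishing near that point, and then apply a dilation and a rigid motion. This gives an embedding $\iota_0$ whose image meets $[-2,2]^r$ exactly in $[-2,2]^d\times\{0\}$. We identify this flat cube with its preimage in $\mathcal M$.

Sample from the normalized volume measure of $\iota_0(\mathcal M)$, which has a constant density $\varrho_0$ on the cube. Regard $\mathbb R^r$ as a subspace of $\mathbb R^{p_\ell}$, and let $\bar\iota$ be $\iota_0$ minus its mean. Choose $L_0$ so that this density, and every map within a small fixed $C^s$ distance of $\bar\iota$, satisfy Assumption 3.1.

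Put

$$
z_j=\iota_0(x_j)/h,\qquad N=\varrho_0nh^d,\qquad a_\ell=h^2/\epsilon_\ell,\qquad \kappa_\ell(z)=K(a_\ell|z|^2),
$$

and write $z_{j,1}$ for the first coordinate of $z_j$. With $Q=[0,\eta h)^d$, define

$$
I=\{i:x_i\in Q\},\quad I'=\{j:x_j\in he_1+Q\},\quad \mathcal N=\{k:x_k\in[-h/\eta,h/\eta)^d\}.
$$

Let $\mathcal G$ be the event that both of the following hold.

* Each cube of the grid of side $\eta h$ in $[-h/\eta,h/\eta)^d$ contains between $(1-\eta)\eta^dN$ and $(1+\eta)\eta^dN$ sample points.
* Each ball of radius $R\ge1$ in $\mathbb R^r$ contains at most $CNR^d$ points $z_j$ with $j\notin I$.

By Chebyshev's inequality and Lemma A.1, $\mathbb P(\mathcal G)\ge1/2$ when $C_0$ is large. The event $\mathcal G$ belongs to the $\sigma$-field $\mathcal F$ generated by $I$ and $(x_j)_{j\notin I}$. Given $\mathcal F$, the points $x_i$ with $i\in I$ are independent and uniform on $Q$.

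On $\mathcal G$ we have $|I|\le2\eta^dN$. Summing over dyadic annuli gives

$$
\frac1N\sum_{k:\,|z_k-z|\ge R}\langle z_k-z\rangle^{-d-1}\le\frac C{1+R}\qquad(z\in\mathbb R^r,\ R\ge0). \tag{B.1}
$$

Suppose $z\in\mathbb R^d$, $|z|\le1/(2\eta)$ and $|F|+|\nabla F|\le C\langle\cdot-z\rangle^{-d-1}$. Comparing sum and integral on each grid cube gives

$$
\frac1N\sum_{k\in\mathcal N}F(z_k)=\int_{\mathbb R^d}F+O(\eta). \tag{B.2}
$$

In any normalized sum with this decay, the indices outside $\mathcal N$ contribute $O(\eta)$ by (B.1). The indices in $I$ also contribute $O(\eta)$.

### B.2. Sensitivity of the transition matrix

Let $0<\gamma\le\eta$. For each view $o$, let $\Delta^o$ and $\Delta^o+\gamma H^o$ be symmetric nonnegative arrays such that

$$
\big|\Delta^o_{jk}-|z_j-z_k|^2\big|\le C\eta\langle z_j-z_k\rangle^2,\qquad |H^o_{jk}|\le C\langle z_j-z_k\rangle^2 .
$$

Write $\mathcal A_g=\mathcal A[h^2(\Delta+gH)]$ for $0\le g\le\gamma$. Fix views $\ell\ne m$ and numbers $\phi_i\in[-1,1]$ for $i\in I$. We consider three types of perturbation.

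* **Stretch.** All $\phi_i=1$, $H^o=0$ for $o\ne\ell$, and $H^\ell_{ik}=(z_{i,1}-z_{k,1})^2$ for $i\in I$, $k\in\mathcal N$.
* **Slide.** In every view, $H^o_{jk}=0$ when $j,k\notin I$. Moreover, $H^\ell_{ik}=2\phi_i(z_{i,1}-z_{k,1})+O(\eta)$ for $i\in I$, $k\in\mathcal N\setminus I$.
* **Lift.** The conditions are those of a slide, but with $H^\ell_{ik}=\phi_i$.

For a matrix $\mathcal B$ and $i\in I$, let $\mathcal B\{i,j\}$ denote the following entry. For a stretch it is the entry $((\ell,i),(m,j))$, with $j\in I$. For a slide or a lift it is the entry $((m,j),(\ell,i))$, with $j\in I'$.

**Lemma B.1.** *For each type there is a deterministic number $\Gamma$, not depending on $\Delta$, $H$ or $\phi$, such that $|\Gamma|\ge c$ and, on $\mathcal G$,*

$$
(\mathcal A_\gamma-\mathcal A_0)\{i,j\}=\frac\gamma N\big(\Gamma\phi_i+O(\eta)\big).
$$

*Proof.* Let $\mathbf K_g^o$ be the kernel matrices of $\mathcal A_g$, and let a dot denote $\partial_g$. For small $\eta$, Assumption 3.2 gives, uniformly in $g$,

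$$
\begin{aligned}
\mathbf K^o_g(j,k)&=\kappa_o(z_j-z_k)+O(\eta)\langle z_j-z_k\rangle^{-d-1},\\
\dot{\mathbf K}^o_g(j,k)&=a_oK'(a_o|z_j-z_k|^2)H^o_{jk}+O(\eta)\langle z_j-z_k\rangle^{-d-1}.
\end{aligned}
$$

Both are $O(\langle z_j-z_k\rangle^{-d-1})$.

Write $\mathcal A_g\{i,j\}=U/(NV)$, where $U=N^{-1}\sum_k\mathbf K_g^\ell(i,k)\mathbf K_g^m(k,j)$ and $N^2V$ is the degree of the relevant row. If that row belongs to view $o$, two applications of (B.1) and (B.2) give

$$
V=V_o+O(\eta),\qquad V_o=\Big(\int\kappa_o\Big)\sum_{o'\ne o}\int\kappa_{o'} .
$$

*Stretch.* Since $|z_i|=O(\eta)$, the leading term of $\dot{\mathbf K}^\ell_g(i,k)$ is $\frac12z_{k,1}\partial_1\kappa_\ell(z_k)$. Using (B.2) and integrating by parts, we get

$$
U=\int\kappa_\ell\kappa_m+O(\eta),\qquad \dot V=-\tfrac12V_\ell+O(\eta),
$$

$$
\dot U=-\tfrac12\int\kappa_\ell\kappa_m-\tfrac12\int\kappa_\ell\,z_1\partial_1\kappa_m+O(\eta).
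$$

Thus $\partial_g(U/V)=\Gamma+O(\eta)$, with $\Gamma=-(2V_\ell)^{-1}\int\kappa_\ell\,z_1\partial_1\kappa_m$. This is positive because $K'<0$.

*Slide or lift.* The matrix $\dot{\mathbf K}_g^o$ vanishes outside the rows and columns in $I$. By (B.1), the sum of its absolute entries is at most $C|I|N$. Since $j\notin I$, row $j$ of $\dot{\mathbf K}_g^m$ has at most $|I|$ nonzero entries. It follows that $\dot V=O(|I|/N)=O(\eta)$, and that

$$
\dot U=\phi_i\int\kappa_m(e_1-z)\chi(z)\,dz+O(\eta).
$$

Here $\chi=-\partial_1\kappa_\ell$ for a slide, and $\chi(z)=a_\ell K'(a_\ell|z|^2)$ for a lift. Let $\Gamma$ be this integral divided by $V_m$.

For a lift the integrand is negative. For a slide, $\chi$ is odd in $z_1$ and positive for $z_1>0$. When $z_1>0$, the weight $\kappa_m(e_1-z)$ is strictly larger than its value at the reflection of $z$ in $\{z_1=0\}$. So the integral is positive.

In each case $\Gamma$ is a continuous nonvanishing function of $(a_o)\in[L^{-1},L]^{\mathsf K}$, so $|\Gamma|\ge c$. Integrating over $g$ completes the proof. ∎

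We now fix $\eta$ so that the error $O(\eta)$ in Lemma B.1 is at most $|\Gamma|/4$.

Each construction below consists of a prior on models and side information $\mathcal S\supset\mathcal F$ that determines $\mathcal A_0$. On $\mathcal G$, the target will equal $\mathcal A_\gamma$ for a deterministic $\gamma$ and a random $\phi$. For a stretch we also allow $\check{\mathcal A}=\mathcal A_0$, in which case we set $\phi\equiv0$.

Call $i\in I$ *hidden* if, given $\mathcal S$, the variable $\phi_i$ is uniform on $\{0,1\}$ and the laws of the data given $\phi_i=0$ and $\phi_i=1$ are within total variation distance $1/2$.

**Lemma B.2.** *Suppose that on $\mathcal G$, each $i\in I$ satisfies $\mathbb P(i\text{ is hidden}\mid\mathcal F)\ge1/6$. Then under the prior, every estimator has $\|\hat{\mathcal A}-\check{\mathcal A}\|\ge c\eta^d\gamma$ with probability at least $1/96$.*

*Proof.* Let $\hat\phi_i$ be $N/(\gamma\Gamma)$ times the average over $j$ of $(\hat{\mathcal A}-\mathcal A_0)\{i,j\}$. This is a function of $\hat{\mathcal A}$ and $\mathcal S$. If $i$ is hidden, the two-point testing bound gives $\mathbb P(|\hat\phi_i-\phi_i|\ge1/2\mid\mathcal S)\ge1/4$.

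On $\mathcal G$, the fraction of $i\in I$ with $|\hat\phi_i-\phi_i|\ge1/2$ therefore has conditional mean at least $1/24$. It is thus at least $1/48$ with conditional probability at least $1/48$.

Let $\mathbf E$ be the matrix with entries $(\hat{\mathcal A}-\check{\mathcal A})\{i,j\}$. Both its dimensions are of order $\eta^dN$. By Lemma B.1, each row with $|\hat\phi_i-\phi_i|\ge1/2$ has an average of absolute value at least $\gamma|\Gamma|/(4N)$. Applying $\mathbf E$ to the constant unit vector gives $\|\mathbf E\|\ge c\eta^d\gamma$. Since $\mathbf E$ or its transpose is a submatrix of $\hat{\mathcal A}-\check{\mathcal A}$, and $\mathbb P(\mathcal G)\ge1/2$, the lemma follows. ∎

### B.3. Proof of Theorem 4.1

It suffices to treat each nonzero term of $\mathcal R$ and $\mathcal R_0$, truncated at $1$. For each we give a construction that satisfies Lemma B.2, with $\gamma\gtrsim$ that term. When there are several independent bits, convexity lets us bound the total variation for one bit with the others held fixed. We work on $\mathcal G$ throughout.

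**Step 1: the positions of the samples.** Put $M=\lceil h/(c_1\tau_*)\rceil$ and $\gamma=\eta/(2M)$. Then $\gamma h\le c_1\tau_*$ and $\gamma\gtrsim1\wedge(\tau_*/h)$.

Cut $Q$ into $2M$ slabs of width $\gamma h$, perpendicular to $e_1$. For $i\in I$, write $x_i=\bar x_i+\phi_i\gamma he_1$, where $\bar x_i$ lies in an odd-numbered slab and $\phi_i\in\{0,1\}$. Let $\mathcal S$ be generated by $\mathcal F$ and the $\bar x_i$. Given $\mathcal S$, the $\phi_i$ are independent fair bits.

Independently for each view $o$, draw a uniform unit vector $u_o\in\mathbb R^{p_o}$ orthogonal to $e_2,\dots,e_r$. Let $\iota_o$ be $\bar\iota$ followed by the linear isometry that sends $e_1$ to $u_o$ and fixes $e_2,\dots,e_r$. The clean distances do not depend on $u_o$. Relative to the configuration with all $\phi_i=0$, they form a slide.

Let $f\in\mathbb R^n$ list the first coordinates of the points $\bar\iota(x_j)$. Then $|f|\le C\sqrt n$. Flipping $\phi_i$ changes one entry of $f$ by $\gamma h$ and changes no other coordinate. Apply Lemma A.2 in each view, with $q=p_o-r+1\asymp p_o$. The total variation is at most

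$$
C\gamma h\sum_o\min\Big\{\frac1{\sigma_o},\ \frac{\sqrt{n/p_o}}{\sigma_o^2}\Big\}\le\frac{C\gamma h}{\tau_*}\le Cc_1 .
$$

So every $i\in I$ is hidden.

In the remaining steps we perturb one view $\ell$ and use $\bar\iota$ in the others. The side information consists of all latent points. The vectors $u$ and $u_B$ are independent and uniform on the unit sphere of $(\mathbb R^r)^\perp\subset\mathbb R^{p_\ell}$, a space of dimension of order $p_\ell$. In Steps 2 and 3, the reference distances are those of $\bar\iota$. There we take $t=\sigma_\ell$ for the second term of the rate and $t=\varsigma_\ell$ for the third.

**Step 2: one wide bump, when $b(t)\ge h/\eta$.** Fix a smooth odd function $\psi_0$, supported in $(-2,2)^d$ and equal to the first coordinate on $[-1,1]^d$. For $h/\eta\le b\le1$, put

$$
g_b=c_1b^s\psi_0(\cdot/b),\qquad \alpha=c_1b^{s-1}.
$$

The function $g_b$ has mean zero and $C^s$ norm at most $Cc_1$. It is $C\alpha$-Lipschitz, and it is linear with gradient $\alpha e_1$ on $[-h/\eta,h/\eta]^d$. On $\mathcal G$,

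$$
\sum_jg_b(x_j)^2\le Cc_1^2nb^{2s+d}. \tag{B.3}
$$

Take $b=1\wedge b(t)$, so that (B.3) is at most $Cc_1^2t^2$. Let $\theta$ be a fair bit and set $\phi_i=\theta$ for all $i$.

* For $t=\sigma_\ell$, take $\iota_\ell=\bar\iota+\theta g_be_1$. This is a stretch with $\gamma=2\alpha+\alpha^2\gtrsim1\wedge\omega(\sigma_\ell)$. By the fixed-direction bound of Lemma A.2, the total variation is at most $Cc_1$.
* For $t=\varsigma_\ell$, take $\iota_\ell=\bar\iota+\theta g_bu$. This is a stretch with $\gamma=\alpha^2\gtrsim1\wedge\omega(\varsigma_\ell)^2$. By Lemma A.2, the total variation is at most $C\varsigma_\ell^{-2}\sum_jg_b(x_j)^2\le Cc_1^2$.

In both cases every $i\in I$ is hidden.

**Step 3: many narrow bumps, when $b(t)<h/\eta$.** Partition $Q$ into cubes $B$ of side

$$
b=\frac{\eta h}{\lceil\eta h/b(t)\rceil}\in[\eta^2b(t),\,b(t)] .
$$

Fix a smooth $\psi$ supported in $(0,1)^d$, with $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on a set of volume at least $1/3$. Let $\psi_B$ be its copy rescaled to $B$. With independent fair bits $\theta_B$, put

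$$
\Theta=\sum_B\theta_B\psi_B,\qquad A=c_1^2\min\{t,\,b(t)^s\}.
$$

Then $Ab^{-s}\le c_1^2\eta^{-2s}$, so the perturbations below are small in $C^s$. Also $c_1^2\omega(t)\le A/h\le c_1^2\eta^{-s}\le\eta$.

Fix $i\in I$, and let $B$ be the cube containing $x_i$. Given $\mathcal F$, we have $\psi_B(x_i)=1$ with probability at least $1/3$. Given also $x_i$, the expected number of points in $B$ is at most $1+2\varrho_0nb^d$. By Markov's inequality, with conditional probability at least $1/6$,

$$
\psi_B(x_i)=1\quad\text{and}\quad A^2\sum_j\psi_B(x_j)^2\le CA^2(1+nb^d)\le Cc_1^4t^2 . \tag{B.4}
$$

* For $t=\sigma_\ell$, take $\iota_\ell=\bar\iota+A\Theta e_1$. This is a slide with $\gamma=A/h$ and $\phi_i=\Theta(x_i)$. Under (B.4), the total variation for flipping $\theta_B$ is at most $Cc_1^2$.
* For $t=\varsigma_\ell$, take $\iota_\ell=\bar\iota+A\sum_B\theta_B\psi_Bu_B$. This is a lift with $\gamma=A^2/h^2$ and $\phi_i=\Theta(x_i)^2$. Given $\mathcal S$ and the bits, data from different cubes are independent. Under (B.4), Lemma A.2 applied to the rows in $B$ bounds the total variation by $Cc_1^4$.

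In both cases (B.4) implies that $\phi_i=\theta_B$ and that $i$ is hidden. This proves the bound over $\mathcal P$.

**Step 4: a bounded span.** All the models above lie in $\mathcal P_0$, except the lift in Step 3. We replace that lift by a construction with one direction. Suppose $b(\varsigma_\ell)<b_1:=h/\eta$, and put

$$
t=\frac{\varsigma_\ell^2}{(nb_1^{2s+d})^{1/2}},\qquad\text{so that}\qquad b(t)=\frac{b(\varsigma_\ell)^2}{b_1}<b_1 .
$$

Take $g=g_{b_1}$ and $\alpha=c_1b_1^{s-1}$ as in Step 2. Take $A$ and $\Theta$ as in Step 3 for this $t$. Define

$$
\iota_\ell=\bar\iota+(g+A\Theta)u .
$$

Use the configuration $\Theta=0$ as the reference. Its distances do not depend on $u$, and they satisfy the condition of B.2 because $\alpha^2\le\eta$. With $\phi_j=\Theta(x_j)$ and $\gamma=\alpha A/h$,

$$
H^\ell_{jk}=2(\phi_j-\phi_k)\frac{g(x_j)-g(x_k)}{\alpha h}+\frac A{\alpha h}(\phi_j-\phi_k)^2 .
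$$

Since $A/(\alpha h)\le c_1/\eta\le\eta$, this is a slide.

By (B.3) and $A\le b_1^s$, the vector $f=((g+A\Theta)(x_j))_j$ satisfies $|f|\le C(nb_1^{2s+d})^{1/2}$ for all values of the bits. Under (B.4), Lemma A.2 therefore bounds the total variation for flipping $\theta_B$ by

$$
Cc_1^2\,t\,(nb_1^{2s+d})^{1/2}/\varsigma_\ell^2=Cc_1^2 .
$$

So Lemma B.2 applies. Finally,

$$
\gamma\gtrsim h^{s-2}\min\{t,\,b(t)^s\}\gtrsim\frac1{h^2}\min\Big\{\frac{\varsigma_\ell^2}{\sqrt{nh^d}},\ b(\varsigma_\ell)^{2s}\Big\}.
$$

This dominates the contribution of view $\ell$ to the third term of $\mathcal R_0$. ∎

### B.4. Proof of Proposition 4.3

Condition on latent points in the event of Lemma A.1. Let $\check{\mathbf K}$ be the common clean kernel matrix, and put

$$
S_i(\lambda)=\sum_{j\ne i}\exp\big(-\check\Delta_{ij}/(\lambda h^2)\big),\qquad\lambda\ge1 .
$$

Lemma A.1 gives $S_i(1)\ge cnh^d\ge1$ and $S_i'(\lambda)\le Cnh^d\lambda^{d/2-1}$. Integrating and using Bernoulli's inequality, we get $S_i(\lambda)\le\lambda^CS_i(1)$.

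Take $\lambda=1+4\sigma^2/h^2$, and let $\mathbf 1$ be the vector of ones. For $p$ large, a Gaussian integral gives

$$
\mathbb E(\mathbf K^{\mathsf K}\mathbf 1)_i=1+\lambda^{-p/2}S_i(\lambda)\le1+\lambda^{-p/4}S_i(1)\le(1-\zeta)(\check{\mathbf K}\mathbf 1)_i ,
$$

where $\zeta=\frac14\min\{1,p\sigma^2/h^2\}$. The last step uses $\lambda^{p/4}\ge1+p\sigma^2/h^2$ and $S_i(1)\ge1$.

Under $\mathcal A$, the probability of moving from $(1,i)$ to view $\mathsf K$ is

$$
\pi_i=\frac{v_i}{\mathsf K-2+v_i},\qquad v_i=\frac{(\check{\mathbf K}\mathbf K^{\mathsf K}\mathbf 1)_i}{(\check{\mathbf K}^2\mathbf 1)_i}.
$$

Under $\check{\mathcal A}$ it is $1/(\mathsf K-1)$. Since $\mathbb Ev_i\le1-\zeta$ and $\mathsf K\ge3$, Jensen's inequality gives $\mathbb E\pi_i\le1/(\mathsf K-1)-c\zeta$. Testing against the normalized indicator vectors of views $1$ and $\mathsf K$ gives

$$
\|\mathcal A-\check{\mathcal A}\|\ge\frac1n\sum_i\Big(\frac1{\mathsf K-1}-\pi_i\Big).
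$$

Taking expectations proves the claim. ∎

## Appendix C. Proofs of the results in Section 5

We work on the event of Lemma A.1. There, the row sums of each clean kernel matrix are of order $nh^d$, so the clean degrees are of order $(nh^d)^2$. The norm of a symmetric matrix is at most its largest absolute row sum, and hence $\|\check{\mathcal A}\|\le C$. This proves Theorem 5.1 when $\mathcal R\log^5n\ge1$.

In C.1–C.3 we therefore assume $\mathcal R\log^5n<1$. Then the truncation in (1.2) is inactive and $\delta/h\le\mathcal R\sqrt{\log n}\le1$. Assumption 3.2 forces $n$ to be large, so $\tau_*$ is small. Let $\mathbf X_\ell$ be the matrix with rows $\iota_\ell(x_i)$.

### C.1. Coordinates from the best view

**Lemma C.1.** *With high probability there is a map $\varphi:\mathcal M\to\mathbb R^{q_0}$ such that*

$$
\|\varphi\|_{C^s}\le C,\qquad|\varphi(x)-\varphi(x')|\ge c\,\mathrm d(x,x'),\qquad\max_i|w_i-\varphi(x_i)|\le C\delta .
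$$

*Proof.* Drop the subscript $*$ and write $\mathbf Y^{(1)}=\mathbf X+2\sigma\mathbf Z$. Let $\Pi$ be the projector onto the row space of $\mathbf X$, which has dimension at most $n$.

An $n\times p$ standard Gaussian matrix satisfies $\|\mathbf Z\mathbf Z^\top-p\mathbf I\|\le C(n+\sqrt{np})$ with probability at least $1-2e^{-n}$ [23, Theorem 4.6.1]. This gives $\|\mathbf Z\|\le C(\sqrt n+\sqrt p)$. Applied on the range of $\Pi$, it gives $\|\mathbf Z\Pi\|\le C\sqrt n$. Since $\|\mathbf X\|_F\le L\sqrt n$, we obtain

$$
\big\|\mathbf Y^{(1)}\mathbf Y^{(1)\top}-4p\sigma^2\mathbf I-\mathbf X\mathbf X^\top\big\|\le Cn\tau,
$$

$$
\|\mathbf S\Pi-n^{-1/2}\mathbf V^\top\mathbf X\|\le C\sigma,\qquad \sigma\|\mathbf S\|\le C\tau .
$$

The $(q_0+1)$-th eigenvalue of $\mathbf X\mathbf X^\top$ is at most $L^2n/q_0$. By the first bound and Weyl's inequality,

$$
\|(\mathbf I-\mathbf V\mathbf V^\top)\mathbf X\|^2\le n(L^2/q_0+C\tau). \tag{C.1}
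$$

Set $\varphi=\mathbf S\Pi\iota$. Its $C^s$ norm is bounded because $\|\mathbf S\Pi\|\le C$. Given $\mathbf S$ and the latent points, $w_i-\varphi(x_i)$ is centered Gaussian with covariance $4\sigma^2\mathbf S\mathbf S^\top$. This proves the last claim.

For the middle claim, let $v$ be the unit vector along $\iota(x)-\iota(x')$, and put $F=v^\top\iota$. By the mean value theorem, $|\nabla F|\ge1/L$ somewhere. Since $s>1$, the gradient has a uniform modulus of continuity, so $F$ varies by at least $c$ along a short geodesic. Hence $|F|\ge c$ on a ball of radius $c$, and Lemma A.1 gives $|\mathbf Xv|^2\ge c_2n$. The constant $c_2$ does not depend on $x$, $x'$ or $q_0$.

For $q_0$ large, (C.1) now yields $|\mathbf V^\top\mathbf Xv|^2\ge c_2n/2$. Since $\sigma$ is small, $|\mathbf S\Pi v|\ge c$. ∎

### C.2. The smoothing weights

**Lemma C.2.** *On the events of Lemmas A.1 and C.1, the following hold.*

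1. *For every view $\ell$ and every $\lambda\in\mathbb R^n$, $|\mathbf X_\ell^\top\lambda|\le C\|\lambda\|_{\mathcal W}$.*
2. *For every $i<i'$ and $0\le k\le J$, the value of (2.1) at $\lambda_k$ is at most $C\rho$, where $\rho=h+\mathrm d(x_i,x_{i'})$.*

*Proof.* Around each $x_i$, use a chart of the atlas that contains a ball of fixed radius about $x_i$. Center its coordinate $u$ at $x_i$, and let $u_j$ be the coordinate of $x_j$.

*Part 1.* Let $F=v^\top\iota_\ell$ for a unit vector $v$. The differential of $\varphi$ at $x_i$ has a left inverse $\mathbf B$ of bounded norm. Taylor's theorem gives

$$
\mathbf B(\varphi(x)-\varphi(x_i))=u+T(u)+O(|u|^s),
$$

where the polynomial $T$ has bounded coefficients and only terms of degrees $2,\dots,\bar s$. The formal inverse of $u+T(u)$, truncated at degree $\bar s$, also has bounded coefficients. It recovers $u$ from the left side up to $O(|u|^s)$.

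Substitute this into the Taylor polynomial of $F$ and discard the terms of degree above $\bar s$. We get a polynomial $P$ with bounded coefficients such that

$$
F(x)=P(\varphi(x)-\varphi(x_i))+O(\mathrm d(x,x_i)^s).
$$

Away from $x_i$ this holds trivially. Replacing each $\varphi(x_j)$ by $w_j$ costs $O(\delta)$, and $\mathrm d(x_j,x_i)^s\le C(|w_j-w_i|^s+\delta)$. So $\mathbf X_\ell v\in C\mathcal W$. Taking the supremum over $v$ proves Part 1.

*Part 2.* Let $g\in\mathcal W$. Expanding $P_i(\varphi(\cdot)-\varphi(x_i))$ shows that, in the chart at $x_i$,

$$
g_j=T_i(u_j)+O(|u_j|^s+\delta) \tag{C.2}
$$

for a polynomial $T_i$ of degree at most $\bar s$.

First let $t=t_k$ satisfy $Ct_\circ\le t\le c$. For a polynomial $T$ of degree at most $\bar s$, write $\|T\|_t=\sup_{|u|\le t}|T(u)|$. By equivalence of norms and scaling, $|\nabla T|\le C\|T\|_t/t$ on this ball. So $|T|\ge\|T\|_t/2$ on a sub-ball of radius $ct$, and Lemma A.1 gives

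$$
\sum_{|u_j|\le t}T(u_j)^2\ge cnt^d\|T\|_t^2 .
$$

By the Riesz representation theorem, every linear functional on these polynomials that is bounded by $M\|T\|_t$ has the form $\sum_{|u_j|\le t}a_jT(u_j)$ with

$$
|a|\le CM(nt^d)^{-1/2},\qquad\sum_j|a_j|\le CM .
$$

The second bound follows from the first by the Cauchy–Schwarz inequality.

If $\rho\ge ct$, represent evaluation at the center in the charts at $x_i$ and at $x_{i'}$. Let $\lambda$ be the difference of the two weight vectors. By (C.2),

$$
|\lambda|\le C(nt^d)^{-1/2},\qquad\|\lambda-e_i+e_{i'}\|_{\mathcal W}\le C(t^s+\delta).
$$

Since $t+h\le C\rho$, the value of (2.1) is at most $C\rho$.

If $\rho<ct$, let $\lambda$ represent $T\mapsto T(0)-T(u_{i'})$ in the chart at $x_i$, for which $M=C\rho/t$. By (C.2),

$$
|\lambda|\le C\frac\rho t(nt^d)^{-1/2},\qquad\|\lambda-e_i+e_{i'}\|_{\mathcal W}\le C(\rho t^{s-1}+\delta).
$$

Since $h\le t$, the value of (2.1) is again at most $C\rho$.

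For $t_k>c$, use the weights constructed at scale $c$. For $t_k<Ct_\circ$, which includes $k=J$, take $\lambda=e_i-e_{i'}$. In that case $t_k\le h$ and $nt_k^d\le C\log n$, so $|\lambda|/(\nu_k\sqrt{\log n})\le Ch\le C\rho$. ∎

### C.3. Proof of Theorem 5.1

We first show that for all $t\ge0$ and all $k,k'$,

$$
\min\{\beta_k,\,t\nu_k\}\le\omega(t),\qquad\min\{\beta_k\beta_{k'},\,t^2\nu_k\nu_{k'}\}\le\omega(t)^2 . \tag{C.3}
$$

Consider $\beta_k^\vartheta(t\nu_k)^{1-\vartheta}$ for $\vartheta=0$, $\vartheta=d/(2s+d)$ and $\vartheta=(d+2)/(2s+d)$. These three quantities are

$$
t\nu_k\le\frac th,\qquad\frac{b(t)^s}{t_k+h}\le\frac{b(t)^s}h,\qquad\frac{t_k\,b(t)^{s-1}}{t_k+h}\le b(t)^{s-1}.
$$

The bounds do not depend on $k$. A minimum is at most any weighted geometric mean, so (C.3) follows.

Fix a view $\ell$ and a pair $i<i'$. Put $v_k=\mathbf X_\ell^\top\mu_k$ and $\zeta=\delta/h$. The $\mu_k$ sum to $e_i-e_{i'}$, so

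$$
\check\Delta^\ell_{ii'}=\sum_{k,k'=0}^Jv_k^\top v_{k'} .
$$

We have $\beta_{k-1}\le2^s\beta_k$, $\nu_{k-1}\le\nu_k$ and $\beta_0\ge1/2$. Lemma C.2 therefore gives

$$
|v_k|\le C\rho(\beta_k+\zeta),\qquad|\mu_k|\le C\rho\,\nu_k\sqrt{\log n}. \tag{C.4}
$$

Note also that $\beta_k\le1$ and $\beta_k/\nu_k=\sqrt n\,t_k^{s+d/2}$. Thus $(k,k')\in\Lambda_\ell$ if and only if

$$
\sigma_\ell\nu_k\le\beta_k,\qquad\sigma_\ell\nu_{k'}\le\beta_{k'},\qquad\varsigma_\ell^2\nu_k\nu_{k'}\le\beta_k\beta_{k'} . \tag{C.5}
$$

*Discarded pairs.* One inequality in (C.5) fails, so (C.3) gives $\beta_k\beta_{k'}\le\omega(\sigma_\ell)+\omega(\varsigma_\ell)^2$. By (C.4),

$$
|v_k^\top v_{k'}|\le C\rho^2(\beta_k\beta_{k'}+\zeta)\le C\rho^2\mathcal R\sqrt{\log n}.
$$

*Retained pairs.* Condition on the latent points and the first two copies, which determine the weights. The term indexed by $(k,k')$ equals

$$
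(v_k+2\sigma_\ell|\mu_k|G)^\top(v_{k'}+2\sigma_\ell|\mu_{k'}|G'),
$$

where $G$ and $G'$ are independent standard Gaussian vectors in $\mathbb R^{p_\ell}$. Apply Gaussian tail bounds, Bernstein's inequality for $G^\top G'$, and a union bound over all indices. With high probability, each such term differs from $v_k^\top v_{k'}$ by at most

$$
C\rho^2\log^2n\,\big(\sigma_\ell\nu_k+\sigma_\ell\nu_{k'}+\varsigma_\ell^2\nu_k\nu_{k'}\big)\le C\rho^2\mathcal R\log^2n .
$$

The last inequality uses (C.3) and (C.5).

There are $O(\log^2n)$ pairs $(k,k')$, and taking the positive part cannot increase the error. Put $E=\mathcal R\log^4n<1/\log n$. Since $\rho^2\asymp h^2+\check\Delta^\ell_{ii'}$, we conclude that

$$
|\hat\Delta^\ell_{ii'}-\check\Delta^\ell_{ii'}|\le CE\,(h^2+\check\Delta^\ell_{ii'})\qquad\text{for all }\ell,i,i' .
$$

By the mean value theorem and Assumption 3.2,

$$
|\hat{\mathbf K}^\ell(i,j)-\check{\mathbf K}^\ell(i,j)|\le CE\,(1+\mathrm d(x_i,x_j)/h)^{-d-1}.
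$$

By Lemma A.1, the absolute row sums of this difference are at most $CEnh^d$. The absolute row sums of the symmetric matrix $\hat{\mathcal K}-\check{\mathcal K}$ are then at most $CE(nh^d)^2$. Consequently,

$$
\|\hat{\mathcal K}-\check{\mathcal K}\|+\|\hat{\mathcal D}-\check{\mathcal D}\|\le CE(nh^d)^2,\qquad\|\hat{\mathcal D}^{-1}\|\le C(nh^d)^{-2}.
$$

As in [6], write

$$
\hat{\mathcal A}-\check{\mathcal A}=\hat{\mathcal D}^{-1}\big[(\hat{\mathcal K}-\check{\mathcal K})+(\check{\mathcal D}-\hat{\mathcal D})\check{\mathcal A}\big].
$$

Since $\|\check{\mathcal A}\|\le C$, this gives $\|\hat{\mathcal A}-\check{\mathcal A}\|\le CE$. ∎

### C.4. Proof of Corollary 5.2

Condition 1 says that $\tau_*/h\to0$, and condition 2 says that $\max_\ell\varsigma_\ell^2/n\to0$. If both hold, the decay is polynomial. Since $\sigma_\ell\le\varsigma_\ell$ and $\omega(t)\le b(t)^{s-1}$, we get $\mathcal R\log^5n\to0$. Theorem 5.1 then gives uniform consistency over $\mathcal P$, and hence over $\mathcal P_0$.

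If condition 1 fails, then $\tau_*/h$ is bounded away from zero. If condition 2 fails, then $\varsigma_\ell^2/n$ is bounded away from zero for some $\ell$, and so are $\omega(\varsigma_\ell)$ and $\varsigma_\ell^2/(h^2\sqrt{nh^d})$. In either case $\mathcal R_0$ is bounded away from zero. Theorem 4.1 then rules out uniform consistency over $\mathcal P_0$, and hence over $\mathcal P$. ∎
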